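\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb{T}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\widehat u}
\newcommand{\ow}{\overline w}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{One reweighted iteration beats every TV minimizer\\ in Poisson image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the reconstruction error of ACQUIRE, the iteratively reweighted norm method of di Serafino, Landi and Viola for restoring blurred images with Poisson noise. The method is designed to converge to a minimizer of a Kullback--Leibler term plus a smoothed total variation (TV) term. We prove that, for mildly ill-posed blur, stopping it early gives a better statistical rate than any such minimizer. On images whose edges have width $w$, a single iteration from a linearly filtered image attains the minimax $L^2$ rate up to a constant, provided $w$ exceeds the width of the filter. The minimizers miss this rate by a power of $1/w$, even if the regularization and smoothing parameters are chosen with knowledge of the data and of the true image. On a fixed class containing edges of all widths, including jumps, the first iterate is better than all minimizers by a power of the number of photons. The lower bounds hold for every convex gradient penalty that reweighting majorizes.
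\end{abstract}
\end{frontmatter}

\section{Introduction}

In microscopy, emission tomography and astronomy, an image must be recovered from photon counts that are both blurred and noisy. We use a continuous model of this problem, as in \cite{WH}. The unknown image is a function $u^*\ge0$ on the torus $\T=\R^2/\mathbb Z^2$. The data are a Poisson point process $Y$ with intensity $Ng$, where
$$
 g=Au^*+b .
$$
Here $A$ is a convolution operator, $b>0$ is a constant background, and $N$ is proportional to the expected number of photons. With $\nu=Y/N$, the Kullback--Leibler (KL) data term is, up to an additive constant,
$$
 D(u)=\int(Au+b)\,dx-\int\ln(Au+b)\,d\nu .
$$
Adding a total variation (TV) penalty \cite{ROF} leads to the problem
\begin{equation}\label{eq:pb}
 \begin{array}{ll}
 \text{minimize}& F(u)=D(u)+\lambda\displaystyle\int\phi_\mu(|\nabla u|),\\
 \text{s.t.}& u\ge0,
 \end{array}
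\end{equation}
where $\phi_\mu(t)=t$ for $t\ge\mu$ and $\phi_\mu(t)=(t^2/\mu+\mu)/2$ for $t<\mu$. The value $\mu=0$ gives TV, and $\mu>0$ gives its Huber smoothing.

The method ACQUIRE of di Serafino, Landi and Viola \cite{dSLV} solves the discrete form of \eqref{eq:pb}. It combines a Newton model of $D$, an iteratively reweighted norm (IRN) model of the penalty \cite{RW}, also known as lagged diffusivity \cite{VO}, and a line search. The convergence theory of such methods \cite{Beck,CM,dSLV} regards the minimizer as the goal and the iterates as approximations to it. The experiments in \cite[Section~5.1]{dSLV} suggest a different picture. The error with respect to the true image falls quickly during the first iterations, and on some problems it then rises slightly. The authors could not remove this semiconvergence by increasing $\lambda$ without harming the image. This raises the question whether an early iterate can be substantially better than the best tuned minimizer.

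The statistical literature does not answer this question. Upper bounds for penalized estimators are given in \cite{WH} for Poisson data and in \cite{MH} for penalties of bounded variation type. Minimax rates in inverse problems with edges are attained, exactly or nearly, by wavelet, curvelet and multiscale estimators \cite{CD,dAM,Donoho}. Del \'Alamo and Munk \cite{dAM} also argue heuristically that a global data term is less accurate than a multiscale one. The classical theory of semiconvergence \cite{EHN} concerns iterations whose limit is an unregularized solution. Taking one step from a pilot estimate is an old idea \cite{Bickel,ZL}, usually employed to match the fully iterated estimator. To our knowledge, it has not been shown that an iterate of a solver for \eqref{eq:pb} has a better rate than the solutions of \eqref{eq:pb} for all parameter values.

In this paper we prove such a result. Let $A$ smooth by $\beta>3/2$ derivatives. Let $\cE(w)$ be the class, defined in Section~\ref{sec:prel}, of Lipschitz images with edges of width $w$ along unknown curves. Set
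\begin{equation}\label{eq:rates}
 R_1(w)=N^{-\frac1{\beta+2}}\,w^{-\frac{\beta}{\beta+2}},\qquad
 R_\infty(w)=R_1(w)\,w^{-\frac{\beta}{(2\beta+1)(\beta+2)}} .
\end{equation}
For small $w\ge N^{-1/(2\beta+4)}\ln N$ we obtain the following results on the squared $L^2$ error.
\begin{itemize}
\item One ACQUIRE iteration from a linearly filtered image has error $O(R_1(w))$, and this is the minimax rate on $\cE(w)$ (Theorem~\ref{th:minimax}).
\item For the same parameters, the minimizer of \eqref{eq:pb} has error at least of order $R_1(w)/w$ on every image of the class (Theorem~\ref{th:lower}).
\item On some image of the class, the minimizers for all $\lambda$ and $\mu$ simultaneously have error at least of order $R_\infty(w)$, and so does the starting guess (Theorem~\ref{th:lower}).
\end{itemize}
For $\beta=2$ the three orders are $N^{-1/4}w^{-1/2}$, $N^{-1/4}w^{-3/2}$ and $N^{-1/4}w^{-3/5}$. A polynomial gap also holds on a class that does not depend on $N$ (Corollary~\ref{cor}).

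The explanation is that the weights of the first step see the edges but not the noise. At a minimizer the weights come from the solution itself, so noise fitted in flat regions lowers its own penalty. Any parameter that prevents this also erases detail on the edges.

Section~\ref{sec:prel} collects assumptions and standard estimates, and Section~\ref{sec:method} describes the method. The first iterate is analyzed in Section~\ref{sec:upper} and the minimizers in Section~\ref{sec:lower}. Section~\ref{sec:concl} discusses the scope of the results.

\section{Preliminaries}\label{sec:prel}

We assume that $A$ is convolution with a probability density whose Fourier coefficients are $a(\xi)$, $\xi\in2\pi\mathbb Z^2$. The function $a$ is real, even and smooth on $\R^2$, and for some $\beta>3/2$ and all multi-indices $\alpha$
$$
 a(\xi)\ge c(1+|\xi|)^{-\beta},\qquad |\partial^\alpha a(\xi)|\le C_\alpha(1+|\xi|)^{-\beta-|\alpha|}.
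$$
The Mat\'ern blurs $a(\xi)=(1+c|\xi|^2)^{-\beta/2}$ are examples. The operator $A$ is an isomorphism from $H^t$ to $H^{t+\beta}$ for every $t$.

Fix $\theta\in(0,1/20]$. For a nonempty closed set $\Gamma\subset\T$ let $\Omega_t=\{x:\dist(x,\Gamma)\le t\}$. The class $\cE(w)$ consists of the Lipschitz functions $u:\T\to[1,3]$ for which there is a set $\Gamma$ such that, with $\Omega=\Omega_w$,
\begin{itemize}
\item[(E1)] $\theta tr\le|\Omega_t\cap B(x,r)|\le tr/\theta$ for $x\in\Gamma$ and $0<t\le r\le1$;
\item[(E2)] $|\nabla u|\le1/w$ a.e.\ in $\Omega$, and $|\nabla u|\le1/\theta$ a.e.\ outside $\Omega$;
\item[(E3)] for each disc $B$ of radius $\theta$ there is a unit vector $\mathbf e$ with $\mathbf e\cdot\nabla u\ge\theta/w$ a.e.\ in $B\cap\Omega$.
\end{itemize}
Thus $\Gamma$ has the size of a curve, and the intensity rises across it. Typical members arise from piecewise Lipschitz images with disjoint smooth edges, by spreading each jump over a ramp of width $2w$. The risk of an estimator $\widetilde u$ is
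$$
 \cR(\widetilde u,u^*)=\E\min\{1,\|\widetilde u-u^*\|^2\},
$$
where $\|\cdot\|$ is the $L^2$ norm.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $A$, $b$ and $\theta$. Throughout, $0<w\le w_0$ for a sufficiently small constant $w_0$, and $N$ exceeds a threshold independent of $w$ and $u^*$. We write $\cE$ for the $L^2$ closure of $\bigcup_{w\le w_0}\cE(w)$; it contains images with jumps. We also set
$$
 \eps=N^{-1/2},\qquad\Lambda=\ln N,\qquad\rho=\eps^{1/(\beta+2)},\qquad L=\rho\Lambda .
$$

We recall some facts about Sobolev spaces \cite[Chapter~2]{BCD}. The space $H^\beta$ is an algebra of continuous functions, and $\|f^2\|_{H^\beta}\lesssim\|f\|_\infty\|f\|_{H^\beta}$. If $f\gtrsim1$ and $\|f\|_{H^\beta}\lesssim1$, then $\|1/f\|_{H^\beta}\lesssim1$. Also, $A$ maps $L^\infty$ into the H\"older space $C^\sigma$ for $\sigma<\beta$.

Functions on $\T$ are identified with periodic functions, and are convolved with kernels on $\R^2$. For $0<r\le1$ let
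$$
 K_r(x)=\frac{(1+|x|^2/r^2)^{-2}}{\pi r^2},\quad
 k_r(x)=\frac{(1+|x|/r)^{-3}}{r^2},\quad
 n_r(x)=\frac{(1+|x|/r)^{-20}}{r^2}.
$$
By (E1), $|\Omega\cap B(x,r)|\lesssim r\min\{w,r\}$ for every $x$. Summing over annuli gives
\begin{equation}\label{eq:geom}
 k_r*1_\Omega\lesssim\min\{1,w/r\}.
\end{equation}
Moreover, $\int|\nabla u|\lesssim1$ and $\int|\nabla u|^2\lesssim1/w$ for $u\in\cE(w)$.

Let $p$ be the convolution of $|B(0,2)|^{-1}1_{B(0,2)}*1_{B(0,3)}$ with a smooth radial probability density supported in $B(0,1/2)$. Then $p=1$ on $B(0,1/2)$ and $p=0$ outside $B(0,6)$. Let $P_r$ be the Fourier multiplier with symbol $p(r\xi)$, a smooth de la Vall\'ee Poussin filter. By the Cauchy--Schwarz inequality and Plancherel's theorem, its kernel has $L^1$ norm at most $3/2$. Hence
\begin{equation}\label{eq:pos}
 1\le u\le3\quad\Longrightarrow\quad P_ru\ge1/2 .
\end{equation}
If $B$ is a multiplier whose symbol has order $m$ away from the origin, integration by parts bounds the kernel of $B(P_{r/2}-P_r)$ by
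\begin{equation}\label{eq:dyadic}
 C_J\,r^{-m-2}(1+|x|/r)^{-J}\quad\text{for every }J.
\end{equation}
Summing over dyadic scales above $r$, the kernel of $\nabla^iA^{-1}P_r$, $i=0,1$, is bounded by
\begin{equation}\label{eq:low}
 Cr^{-\beta-i-2}(1+|x|/r)^{-\beta-2}\lesssim r^{-\beta-i}k_r(x).
\end{equation}
Summing over scales $t\le r$, with $n_t\le(r/t)^2n_r$ and $\beta>1$, gives
\begin{equation}\label{eq:high}
 \begin{gathered}
 |(I-P_r)Af|\lesssim r^{\beta+1}n_r*|\nabla f|,\qquad
 |\nabla(I-P_r)Af|^2\lesssim r^{2\beta}n_r*|\nabla f|^2,\\
 |(I-P_r)f|\lesssim r\sup_{t\le r}n_t*|\nabla f| .
 \end{gathered}
\end{equation}

We now turn to the noise. Let $Z=\nu-g\,dx$ and $Z'=Z/g$, and note that $g\asymp1$. Define
$$
 X_r=P_rZ',\qquad V_r=\nabla(-\Delta)^{-1}A(I-P_r)Z',
$$
so that
\begin{equation}\label{eq:split}
 \int A\varphi\,dZ'=\int X_r\,A\varphi+\int V_r\cdot\nabla\varphi\qquad(\varphi\in H^1).
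\end{equation}

\begin{lemma}\label{lem:noise}
Let $\Lambda^2\eps\le r\le1$. Then $\E X_r(x)^2\lesssim\eps^2r^{-2}$ and $\E|V_r(x)|^2\lesssim\eps^2r^{2\beta}$ for every $x$. With probability at least $1-N^{-2}$, we have $\nu(Q)\asymp|Q|$ for all squares $Q$ of a fixed grid with side $\asymp r/\Lambda$, and
\begin{gather*}
 \|X_r\|_\infty+\|K_r*Z\|_\infty\lesssim\eps\sqrt\Lambda\,r^{-1},\qquad
 \|V_r\|_\infty\lesssim\eps\sqrt\Lambda\,r^{\beta},\\
 \|\nabla^jA^{-1}(K_r*Z)\|_\infty\lesssim\eps\sqrt\Lambda\,r^{-\beta-1-j}\qquad(j=0,1,2).
\end{gather*}
\end{lemma}

\begin{proof}
For bounded $\psi$, the integral $\int\psi\,dZ$ is centered with variance $\eps^2\int\psi^2g$. By Bernstein's inequality for Poisson processes \cite{RB}, its modulus exceeds $C(\eps\|\psi\|\sqrt t+\eps^2\|\psi\|_\infty t)$ with probability at most $2e^{-t}$. We take $t$ to be a large multiple of $\Lambda$. Indicators of squares give the claim on $\nu(Q)$.

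For each of the periodized kernels $\psi$ in the statement, the Fourier series bounds $\|\psi\|+r\|\psi\|_\infty$ by a constant times the stated power of $r$. This gives the variance bounds, and the uniform bounds on a net of polynomial size. The kernels are H\"older continuous with constants polynomial in $N$, and $|Z|(\T)\lesssim1$, so the bounds extend from the net to $\T$.
\end{proof}

Each Fourier coefficient of $Z$ has variance $O(\eps^2)$. Splitting the Fourier series at $|\xi|=1/r$ and using Markov's inequality, we find that for any fixed $r\le1$, with probability at least $0.99$,
\begin{equation}\label{eq:noise}
 \Big|\int f\,dZ\Big|\lesssim\eps\big(r^{-1}\|f\|+r^{\beta-1}\|f\|_{H^\beta}\big)\quad\text{for all }f\in H^\beta .
\end{equation}

\section{One-step IRN method}\label{sec:method}

We take $\mu=1$, which on a pixel grid corresponds to a Huber threshold equal to the mesh size. The starting guess is the linear estimate
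\begin{equation}\label{eq:start}
 u^{(0)}=A^{-1}(K_L*\nu)-b .
\end{equation}
Let $g_0=Au^{(0)}+b$ and $s=\max\{1,|\nabla u^{(0)}|\}$. Up to a constant, the ACQUIRE model of $F$ at $u^{(0)}$ is
$$
 F_0(u)=D'(u^{(0)})(u-u^{(0)})+\frac12\int\frac{(A(u-u^{(0)}))^2}{g_0^2}\,d\nu
 +\frac\lambda2\int\frac{|\nabla u|^2}{s}.
$$
In \cite{dSLV} a small multiple of the identity is added to the Hessian to ensure strong convexity. It is not needed here. If $u^{(0)}>0$, then $\nu\ne0$; since $s$ is bounded and $A$ preserves constants, $F_0$ is strongly convex on $H^1$.

\begin{algorithm}
\caption{-- one ACQUIRE iteration}
\begin{algorithmic}[1]
\STATE choose $\lambda>0$ and fix $\eta\in(0,1/2)$
\STATE compute $u^{(0)}$ by \eqref{eq:start}; if it is not positive, return $u^{(1)}=1$
\STATE compute the minimizer $\overline u$ of $F_0$ on $\{u\in H^1:u\ge0\}$ and set $d_0=\overline u-u^{(0)}$
\STATE take the first $\alpha\in\{1,1/2,1/4,\dots\}$ with $F(u^{(0)}+\alpha d_0)\le F(u^{(0)})+\eta\alpha F'(u^{(0)})d_0$
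\STATE return $u^{(1)}=u^{(0)}+\alpha d_0$
\end{algorithmic}
\end{algorithm}

The analysis involves the lengths
$$
 W=\max\{w,L\},\qquad\delta=(\lambda W)^{\frac1{2\beta+2}},\qquad
 \ell=\lambda^{\frac1{2\beta+2}},\qquad\ow=\max\{w,\delta\}.
$$
Here $W$ is the width of the edges of $u^{(0)}$. The step resolves the scale $\delta$ near the edges and the scale $\ell$ far from them. We require
\begin{equation}\label{eq:range}
 \Lambda^2\eps^2/W\le\lambda\le\rho^{2\beta+2}.
\end{equation}
This implies
\begin{equation}\label{eq:scales}
 \rho^{\frac{\beta+2}{\beta+1}}\le\delta\le\ell\le\rho=L/\Lambda,\qquad
 \rho\ell\le\delta,\qquad\ow\le W .
\end{equation}

\section{Well-posedness and accuracy of the first iterate}\label{sec:upper}

Let $u^*\in\cE(w)$ and assume \eqref{eq:range}. Let $\mathcal A$ be the event on which Lemma~\ref{lem:noise} holds for $r=\delta,\ell,L$. Its probability is at least $1-1/N$. We first compare the random weight $s$ with the deterministic function
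$$
 S=1+w^{-1}K_L*1_\Omega .
$$
We also bound $q=-A^{-1}[(g_0-g)^2/g]$, which is the bias caused by the Newton model.

\begin{lemma}\label{lem:start}
We have $\int S\lesssim1$, $S\gtrsim1/W$ on $\Omega$, and
\begin{equation}\label{eq:S}
 S(x)\lesssim S(x')\Big(1+\frac{|x-x'|}L\Big)^4,\qquad
 S(x)\lesssim1+\frac1W\Big(1+\frac{\dist(x,\Gamma)}W\Big)^{-3}.
\end{equation}
On the event of Lemma~\ref{lem:noise} with $r=L$,
$$
 \tfrac12\le u^{(0)}\le4,\quad\|u^{(0)}-u^*\|^2\lesssim L,\quad
 \|\nabla^2u^{(0)}\|_\infty\lesssim\frac1{wL},\quad s\asymp S,\quad\|q\|\le\rho^2 .
$$
\end{lemma}

\begin{proof}
The integral bound follows from $|\Omega|\lesssim w$. Let $x\in\Omega$, and choose $y\in\Gamma$ with $|x-y|\le w$. If $w\ge L$, then $\Omega$ contains $B(y,w)\cap B(x,L)$, which has area $\gtrsim L^2$. If $w<L$, then $|\Omega\cap B(y,L)|\ge\theta wL$. In both cases $S(x)\gtrsim1/W$.

The first bound in \eqref{eq:S} is inherited from $K_L$. By \eqref{eq:geom}, $S\lesssim1/W$. If $t=\dist(x,\Gamma)\ge2W$, summing over annuli gives $K_L*1_\Omega(x)\lesssim L^2wt^{-3}$. This proves the second bound.

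We have $u^{(0)}=K_L*u^*+A^{-1}(K_L*Z)$. The $j$th derivatives of the last term are $o(L^{1-j})$, uniformly, for $j\le2$. Also $\|K_L*u^*-u^*\|^2\lesssim\|K_L*u^*-u^*\|_1\lesssim L$. This gives the first three claims on $u^{(0)}$, and $s\lesssim S$. Let $\mathbf e$ be given by (E3) for the disc $B(x,\theta)$. The part of $\Omega$ outside this disc contributes $O(L^2w)$ to $K_L*1_\Omega(x)$. Hence $\mathbf e\cdot\nabla u^{(0)}(x)\ge\theta S(x)-C$. Since $s\ge1$, we get $s\gtrsim S$.

Finally, fix $\sigma$ with $3/2<\sigma<\min\{\beta,2\}$. The function $g$ is bounded in $C^\sigma$, and $K_1$ is even with a finite moment of order $\sigma$. Since $g_0=K_L*g+K_L*Z$, we get $\|g_0-g\|_\infty\lesssim L^\sigma$. Therefore
$$
 \|q\|\lesssim\|g_0-g\|_\infty\|g_0-g\|_{H^\beta}\lesssim L^{\sigma+1/2}=o(\rho^2).\qedhere
$$
\end{proof}

We compare $\overline u$ with $z=P_\delta(u^*+q)$. On $\mathcal A$ we have $\|P_\delta q\|_\infty\lesssim\rho^2/\delta=o(1)$, so $z\ge1/4$ by \eqref{eq:pos}. Set
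$$
 v=\overline u-z,\qquad h=Av,\qquad e=h^2+\lambda|\nabla v|^2/S .
$$
Since $S\lesssim1/W$,
\begin{equation}\label{eq:grad}
 \delta^{2\beta+2}|\nabla v|^2\lesssim e .
\end{equation}

A bound on $\int e$ is not enough, because we must also show that $e$ does not concentrate on the edges. We use weighted energy estimates, in the manner of Caccioppoli and Agmon, with a test function adapted to the nonlocal operator $A$.

To construct the weights, convolve $(1+|x|)^{-3}$ with a Schwartz probability density whose Fourier transform is supported in the unit disc. For $L\le R\le1$ and $y\in\T$, dilate the result by $R$, center it at $y$ and periodize it. The resulting function $\omega=\omega_{y,R}$ has frequencies $|\xi|\le1/R$ and is comparable to $(1+|x-y|/R)^{-3}$. Moreover,
\begin{equation}\label{eq:omega}
 |\omega(x')-\omega(x)|\lesssim\omega(x)\frac{|x-x'|}R\Big(1+\frac{|x-x'|}R\Big)^3,\qquad
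 k_r*\omega\lesssim\omega\quad(r\le R).
\end{equation}
The last bound follows, before periodization, by splitting the convolution at distance $(R+|x-y|)/2$ from $x$. By \eqref{eq:S} we also have $n_r*(\omega/S)\lesssim\omega/S$ for $r\le L$. Let
$$
 E_R=\sup_y\int\omega_{y,R}\,e .
$$

\begin{lemma}\label{lem:comm}
Let $\omega=\omega_{y,R}$ and $\varphi=A^{-1}(\omega h)$. Then
$$
 \lambda\int\frac{|\nabla\varphi-\omega\nabla v|^2}{\omega S}\lesssim\Lambda^{-2}\int\omega e,\qquad
 |\varphi-\omega v|\lesssim\omega\,R^{-1}\delta^{-\beta}E_R^{1/2}.
$$
\end{lemma}

\begin{proof}
The two differences are the commutators $[B,\omega]h=B(\omega h)-\omega Bh$, with $B=\nabla^iA^{-1}$ for $i=1$ and $i=0$ respectively. Write $B=BP_R+\sum_rB_r$, where $B_r=B(P_{r/2}-P_r)$ and $r=R,R/2,\dots$. By \eqref{eq:dyadic}, \eqref{eq:low} and \eqref{eq:omega},
\begin{align}
 |[BP_R,\omega]h|&\lesssim R^{-\beta-i}\big(k_R*(\omega|h|)+\omega\,k_R*|h|\big),\label{eq:c1}\\
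 |[B_r,\omega]h|&\lesssim\omega\,\frac rR\,r^{-\beta-i}\,n_r*|h| .\label{eq:c2}
\end{align}
For $r\le\ell$, the operator $B_r$ annihilates $P_{24r}h$ and $\omega P_{24r}h$, since their frequencies satisfy $|\xi|\le1/(2r)$. We may then replace $h$ by $(I-P_{24r})h$ in \eqref{eq:c2}. By \eqref{eq:high},
\begin{equation}\label{eq:c3}
 |[B_r,\omega]h|\lesssim\omega\,\frac rR\,r^{1-i}\,n_r*|\nabla v|\qquad(r\le\ell).
\end{equation}

For $i=1$ we use \eqref{eq:c2} when $r>\ell$ and \eqref{eq:c3} otherwise. Note that $(k_R*(\omega|h|))^2\lesssim\omega\,k_R*(\omega h^2)$, by Cauchy--Schwarz and \eqref{eq:omega}. Using $S\ge1$ and the convolution bounds for $\omega$ and $\omega/S$, we obtain
$$
 \Big(\int\frac{|[B,\omega]h|^2}{\omega S}\Big)^{1/2}\lesssim
 \frac{\ell^{-\beta}}R\Big(\int\omega h^2\Big)^{1/2}+\frac\ell R\Big(\int\frac{\omega|\nabla v|^2}S\Big)^{1/2}.
$$
The first claim follows, because $\lambda=\ell^{2\beta+2}$ and $\ell/R\le1/\Lambda$.

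For $i=0$, the averages of $|h|$ over discs of radius $R$ are $O(R^{-1}E_R^{1/2})$. Hence the right side of \eqref{eq:c1} is $O(\omega R^{-\beta-1}E_R^{1/2})$. By \eqref{eq:grad} and Cauchy--Schwarz,
$$
 n_r*|h|+\delta^{\beta+1}n_r*|\nabla v|\lesssim(n_r*e)^{1/2}\lesssim r^{-1}E_R^{1/2}.
$$
We use \eqref{eq:c2} when $r>\delta$ and \eqref{eq:c3} otherwise. The second claim follows from $\sum_{r>\delta}r^{-\beta}+\sum_{r\le\delta}r\delta^{-\beta-1}\lesssim\delta^{-\beta}$.
\end{proof}

Let $U=n_\delta*|\nabla u^*|$. For $t\in\{\delta,\ell\}$ we collect the noise and the bias in
$$
 \Sigma_t=X_t^2+\frac{S|V_t|^2}\lambda+\frac{\lambda U^2}S+\frac{\eps^2}{\rho^2}+\lambda|\nabla P_\delta q|^2 .
$$
By \eqref{eq:geom}, $U\lesssim1+w^{-1}n_\delta*1_\Omega\lesssim1/\ow$. Since $1/S\lesssim W$ on $\Omega$, the first bound in \eqref{eq:S} gives
$$
 U^2/S\lesssim1+\frac W{\ow\,w}\,k_\delta*1_\Omega .
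$$
Using \eqref{eq:geom}, \eqref{eq:omega} and $\lambda\rho^4\le\rho^2\eps^2$, we get, on $\mathcal A$,
\begin{equation}\label{eq:bias}
 \int\frac{U^2}S\lesssim\frac W\ow,\qquad
 \int\omega_{y,R}\frac{U^2}S\lesssim\frac{R^2}\ow,\qquad
 \lambda\|\nabla P_\delta q\|^2\lesssim\frac{\rho^2\eps^2}{\delta^2}.
\end{equation}

\begin{lemma}\label{lem:energy}
On $\mathcal A$, we have $\int e\lesssim\int\Sigma_\ell$, and $\int\omega_{y,L}\,e\lesssim\int\omega_{y,L}\,\Sigma_\delta$ for every $y$.
\end{lemma}

\begin{proof}
Let $\omega=1$ or $\omega=\omega_{y,R}$, and let $\varphi=A^{-1}(\omega h)\in H^1$. We first show that
\begin{equation}\label{eq:cond}
 |\varphi-\omega v|\le\omega/4\quad\Longrightarrow\quad
 \int\omega e\lesssim\int\omega\Sigma_t\quad(t=\delta,\ell).
\end{equation}
Under the hypothesis, for small $\tau>0$,
$$
 \overline u-\tau\varphi=(1-\tau\omega)\overline u+\tau\big(\omega z-(\varphi-\omega v)\big)\ge0 .
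$$
Hence $F_0'(\overline u)\varphi\le0$. Put $h_0=A(I-P_\delta)(u^*+q)$. Since $A(u^*+q)+b=2g_0-g_0^2/g$, this inequality and \eqref{eq:split} give
\begin{equation}\label{eq:vi}
 \int\frac{\omega h(h-h_0)}{g_0^2}\,d\nu+\lambda\int\frac{\nabla(v+z)\cdot\nabla\varphi}s
 \le\int\omega hX_t+\int V_t\cdot\nabla\varphi .
\end{equation}

We next compare $\nu$ with Lebesgue measure, using the grid of side $\asymp\delta/\Lambda$. Splitting $h$ with $P_\delta$ and using \eqref{eq:high} and \eqref{eq:grad}, we find $|\nabla h|^2\lesssim\delta^{-2}n_\delta*e$. The functions $n_\delta*e$, $\omega$ and $U$ vary by bounded factors on each grid square. Thus $h(x)^2\lesssim h(x')^2+\Lambda^{-2}(n_\delta*e)(x)$ for $x,x'$ in the same square. Averaging over $x'$ with respect to $\nu$ gives
$$
 \int\omega h^2\lesssim\int\omega h^2\,d\nu+\Lambda^{-2}\int\omega e .
$$
Since $g_0\asymp1$ and $s\asymp S$, it follows that
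$$
 \int\omega e\lesssim J:=\int\frac{\omega h^2}{g_0^2}\,d\nu+\lambda\int\frac{\omega|\nabla v|^2}s .
$$
By \eqref{eq:high} for $u^*$ and by the Fourier series for $q$,
$$
 |h_0|\lesssim\delta^{\beta+1}U+\delta^{\beta-1}\|q\|\lesssim\delta^{\beta+1}U+\eps/\rho .
$$
Hence $\int\omega h_0^2\,d\nu\lesssim\int\omega\Sigma_t$. We also have $\lambda|\nabla z|^2/S\lesssim\Sigma_t$, and Lemma~\ref{lem:comm} gives $\lambda\int|\nabla\varphi|^2/(\omega S)\lesssim J$. Applying Cauchy--Schwarz and Lemma~\ref{lem:comm} in \eqref{eq:vi}, we obtain
$$
 J\lesssim\Lambda^{-1}J+J^{1/2}\Big(\int\omega\Sigma_t\Big)^{1/2}.
$$
This proves \eqref{eq:cond}. For $\omega=1$ we have $\varphi=v$, so the first claim follows.

We verify the hypothesis of \eqref{eq:cond} for the other weights by induction on the scale. By Lemma~\ref{lem:noise}, \eqref{eq:range}, \eqref{eq:scales} and \eqref{eq:bias},
\begin{equation}\label{eq:source}
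 \int\omega_{y,R}\Sigma_\delta\lesssim R^2\Big(\frac{\Lambda\eps^2}{\delta^2}+\frac\lambda\ow\Big)
 =R^2\delta^{2\beta}\Big(\frac{\Lambda\eps^2}{\lambda W}+\frac{\delta^2}{W\ow}\Big)\lesssim\frac{R^2\delta^{2\beta}}\Lambda .
\end{equation}
We claim that $E_R\le C_1R^2\delta^{2\beta}/\Lambda$ for all $R=2^jL\le1$, $j\ge0$, with a fixed constant $C_1$. For the largest such $R$ we have $\omega_{y,R}\asymp1$, and the claim follows from \eqref{eq:cond} with $\omega=1$.

Suppose the claim holds for $2R$. Since $E_R\lesssim E_{2R}$, Lemma~\ref{lem:comm} gives $|\varphi-\omega v|\lesssim\omega\sqrt{C_1/\Lambda}$ for $\omega=\omega_{y,R}$. For large $N$ the hypothesis of \eqref{eq:cond} therefore holds. Then \eqref{eq:cond} and \eqref{eq:source}, whose constants do not depend on $C_1$, give the claim for $R$. In particular, \eqref{eq:cond} applies at $R=L$.
\end{proof}

\begin{theorem}\label{th:upper}
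Let $u^*\in\cE(w)$ and let $\lambda$ satisfy \eqref{eq:range}. With probability at least $1-1/N$, the starting guess is positive and the steplength $\alpha=1$ is accepted. Moreover,
$$
 \cR(u^{(1)},u^*)\lesssim\frac1{N\lambda}+\frac{\delta^2}{\max\{w,\delta\}} .
$$
\end{theorem}

\begin{proof}
We work on $\mathcal A$. Let $r(x)=(\lambda/S(x))^{1/(2\beta+2)}\le L$. At each point $x$ we write $v=A^{-1}P_rh+(I-P_r)v$ with $r=r(x)$. By \eqref{eq:S}, the ratio $r(x')/r(x)$ and its inverse are $O((1+|x-x'|/L)^{2/(\beta+1)})$. Since $2\beta/(\beta+1)<\beta$, the kernel in \eqref{eq:low} remains integrable after multiplication by the $\beta$th power of this factor. Thus \eqref{eq:low} and \eqref{eq:high} give
$$
 |v|\lesssim\mathcal M(r^{-\beta}h)+\mathcal M(r\nabla v),
$$
where $\mathcal M$ is the Hardy--Littlewood maximal operator. Let $\Theta=(1+\dist(\cdot,\Gamma)/W)^{-3/2}$. The $L^2$ boundedness of $\mathcal M$ and the second bound in \eqref{eq:S} yield
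\begin{equation}\label{eq:l2}
 \|v\|^2\lesssim\int r^{-2\beta}e\lesssim\ell^{-2\beta}\int e+\delta^{-2\beta}\int\Theta e .
\end{equation}
Let $\widetilde\Theta=L^{-2}\int\Theta(y)\omega_{y,L}\,dy$. Then $\Theta\lesssim\widetilde\Theta\lesssim1$, and $\int\widetilde\Theta\lesssim\int\Theta\lesssim W$ by (E1). Lemma~\ref{lem:energy} gives $\int\Theta e\lesssim\int\widetilde\Theta\,\Sigma_\delta$.

The functions $S$ and $\widetilde\Theta$ are deterministic, with $\int S\lesssim1$ and $S\lesssim1/W$. The variance bounds of Lemma~\ref{lem:noise}, with \eqref{eq:scales} and \eqref{eq:bias}, therefore imply
$$
 \E\,1_{\mathcal A}\int e\lesssim\frac{\eps^2}{\ell^2}+\frac{\lambda W}\ow,\qquad
 \E\,1_{\mathcal A}\int\Theta e\lesssim\frac{W\eps^2}{\delta^2}+\frac{\lambda W}\ow .
$$
Furthermore,
$$
 \|(I-P_\delta)u^*\|^2\lesssim\min\{\delta^2\|\nabla u^*\|^2,\ \delta\|u^*\|_\infty\|\nabla u^*\|_1\}\lesssim\delta^2/\ow,
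$$
and $\|q\|^2\le\rho^4\le\eps^2/\lambda$. Inserting these bounds in \eqref{eq:l2} gives
\begin{equation}\label{eq:risk}
 \E\,1_{\mathcal A}\|\overline u-u^*\|^2\lesssim\eps^2/\lambda+\delta^2/\ow .
\end{equation}

It remains to examine the line search. Using the uniform bounds of Lemma~\ref{lem:noise} in place of the variances, we get $\|\overline u-u^*\|^2\lesssim\Lambda\eps^2/\lambda+\delta=o(1)$ on $\mathcal A$. Hence $\|Ad_0\|_\infty\lesssim\|d_0\|=o(1)$. Let
$$
 H=\int\frac{(Ad_0)^2}{g_0^2}\,d\nu+\lambda\int\frac{|\nabla d_0|^2}s .
$$
The optimality of $\overline u$ gives $F'(u^{(0)})d_0+H\le0$. Since $t\mapsto\phi_1(\sqrt t)$ is concave, the increment of the penalty is at most that of its IRN model. A Taylor expansion of the logarithm then gives
$$
 F(\overline u)-F(u^{(0)})\le F'(u^{(0)})d_0+\big(\tfrac12+o(1)\big)H\le\eta F'(u^{(0)})d_0 .
$$
Thus $u^{(1)}=\overline u$ on $\mathcal A$. The complement of $\mathcal A$ adds at most $1/N$ to the risk, so \eqref{eq:risk} completes the proof.
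\end{proof}

The lower bounds use the following test images. Let $u_0$ be the continuous function of $x_1\in[0,1]$ that equals $5/2$ on $[\frac14+w,\frac34-w]$, equals $3/2$ outside $[\frac14-w,\frac34+w]$, and is affine on the two remaining intervals. Fix an integer $m\ge2\beta$. Choose $f_0\in C_c^\infty((\frac14,\frac34)^2)$ that is orthogonal to the polynomials of degree at most $m$, satisfies $|\nabla f_0|\le1/4$, and has gradient $(0,c_0)$, $c_0>0$, on some disc $B_0$.

For $d\le w$, place $n\asymp w/d^2$ disjoint squares $Q=x_Q+(0,d)^2$ in the strip $|x_1-\frac14|<w$, and set
$$
 f_Q(x)=\frac dw\,f_0\Big(\frac{x-x_Q}d\Big),\qquad\text{so that}\quad\|f_Q\|^2\asymp\frac{d^4}{w^2}.
$$
The images $u_0+\sum_Q\sigma_Qf_Q$, $\sigma\in\{0,1\}^n$, belong to $\cE(w)$, with $\Gamma=\{x_1=\frac14\}\cup\{x_1=\frac34\}$.

Suppose $\varphi$ is supported in these squares and is orthogonal, on each of them, to the polynomials of degree at most $m$. Local polynomial approximation, duality and interpolation give
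\begin{equation}\label{eq:moments}
 \|\varphi\|_{H^{-t}}\lesssim d^{\,t}\|\varphi\|\qquad(0\le t\le m+1).
\end{equation}

\begin{theorem}\label{th:minimax}
(i) Let $L\le w\le w_0$ and $\lambda=\lambda_w:=\rho^{2\beta+2}w^{\beta/(\beta+2)}$. Then
$$
 \sup_{u^*\in\cE(w)}\cR(u^{(1)},u^*)\asymp\inf_{\widetilde u}\sup_{u^*\in\cE(w)}\cR(\widetilde u,u^*)\asymp R_1(w),
$$
where the infimum is over all estimators.

(ii) Let $\delta_0=(L/N)^{1/(2\beta+3)}$ and $\lambda=1/(N\delta_0)$. Then
$$
 \sup_{u^*\in\cE}\cR(u^{(1)},u^*)\lesssim\delta_0=N^{-\frac{2\beta+5}{(2\beta+3)(2\beta+4)}}(\ln N)^{\frac1{2\beta+3}} .
$$
\end{theorem}

\begin{proof}
(i) Here $W=w$ and $\delta=(\eps w)^{1/(\beta+2)}\le w/\Lambda$. Also $\eps^2/\lambda=\delta^2/w=R_1(w)$. Hence \eqref{eq:range} holds, and Theorem~\ref{th:upper} gives the upper bound.

For the lower bound, take the test images with $d=\delta$. By \eqref{eq:moments}, changing one $\sigma_Q$ changes the law of $Y$ by a KL divergence of order at most
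$$
 N\|Af_Q\|^2\lesssim N\delta^{2\beta+4}/w^2=1 .
$$
Assouad's lemma \cite[Theorem~2.12]{Tsy} states that, under such a bound, every estimator of $\sigma$ makes $\gtrsim n$ errors in expectation for some $\sigma$. Replacing $\widetilde u$ by the nearest test image multiplies the loss by at most $4$. The minimax risk is therefore $\gtrsim n\delta^4/w^2\asymp R_1(w)$.

(ii) We have $\rho^2\le\delta_0\le L/\Lambda^2$, so \eqref{eq:range} holds for every $w$. If $w\le L$, then $\delta=\delta_0$ and $\delta^2/\ow\le\delta_0$. If $w>L$, then $\delta^2/w=\delta_0^2(w/L)^{1/(\beta+1)}/w\le\delta_0^2/L\le\delta_0$. Theorem~\ref{th:upper} gives the bound on each $\cE(w)$. The estimator does not depend on $w$. For fixed $N$, the law of $Y$ is continuous in total variation as a function of $u^*\in L^2$, and the loss is bounded. Hence the bound extends to $\cE$.
\end{proof}

\section{Accuracy of the minimizers}\label{sec:lower}

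We call $\Phi:[0,\infty)\to[0,\infty)$ \emph{admissible} if $\Phi(0)=0$, $\Phi$ is convex, and $t\mapsto\Phi(\sqrt t)$ is concave. The last condition is the one under which the IRN model majorizes the penalty. An admissible $\Phi$ is differentiable on $(0,\infty)$, the ratio $\Phi'(t)/t$ is nonincreasing, and $\Phi(2t)\le4\Phi(t)$.

A \emph{$\Phi$-minimizer} is a minimizer of
$$
 F_\Phi(u)=D(u)+\int\Phi(|\nabla u|)
$$
over the nonnegative functions of bounded variation. As usual, convex functions of the measure $\nabla u$ are defined through their recession functions on its singular part. Problem \eqref{eq:pb} corresponds to $\Phi=\lambda(\phi_\mu-\mu/2)$. The penalties $\lambda(\sqrt{t^2+\mu^2}-\mu)$ and $\lambda t^\gamma$, $1\le\gamma\le2$, are admissible too.

The events in the next two lemmas depend on the noise but not on $\Phi$. The first lemma shows that a weak penalty fits the noise.

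\begin{lemma}\label{lem:var}
There is a constant $\kappa>0$ with the following property. Let $u^*\in\cE(w)$, $r\le L$ and $\eps r^{-\beta-1}\le1/\Lambda$. With probability at least $0.96$, for every admissible $\Phi$ such that
\begin{equation}\label{eq:weak}
 \Phi(t)\le\kappa(\eps r^\beta t+r^{2\beta+2}t^2)\ \text{ for all }t,\qquad
 \int\Phi(|\nabla u^*|)\le\kappa\eps^2r^{-2},
\end{equation}
every $\Phi$-minimizer $\hu$ satisfies $\|\hu-u^*\|\ge\kappa\eps r^{-\beta-1}$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the Fourier projection of $Z'$ onto $|\xi|\le1/r$. The covariance of the coefficients at $\xi$ and $\xi'$ is $\eps^2$ times the Fourier coefficient of $1/g$ at $\xi-\xi'$. Their fourth cumulants are $O(\eps^6)$. Thus $\|\zeta\|^2$ has mean $\asymp\eps^2r^{-2}$ and, by Parseval's identity, variance $O(\eps^4r^{-2}+\eps^6r^{-4})$. With probability $1-o(1)$ we therefore have $\|\zeta\|\asymp\eps/r$. As in Lemma~\ref{lem:noise}, we may also assume $\|A^{-1}\zeta\|_\infty\lesssim\eps\sqrt\Lambda\,r^{-\beta-1}=o(1)$. Finally, we assume \eqref{eq:noise} at the scales $r$ and $Tr$, for a constant $T$ chosen below.

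Since $\|\zeta\|_\infty\lesssim\|\zeta\|/r$, estimate \eqref{eq:noise} gives $|\int\zeta^2dZ|\lesssim\eps r^{-2}\|\zeta\|^2$. Hence $\int\zeta^2d\nu\lesssim\|\zeta\|^2$. For a small constant $c>0$, the image $u'=u^*+cA^{-1}\zeta$ is nonnegative. From $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, we get
$$
 D(u')-D(u^*)\le-c\|\zeta\|^2+c^2\int\frac{\zeta^2}{g^2}\,d\nu\le-2c_1\eps^2r^{-2},
$$
where $c_1>0$ does not depend on $\kappa$ or $T$. Since $\|\nabla A^{-1}\zeta\|\lesssim\eps r^{-\beta-2}$, condition \eqref{eq:weak} gives $\int\Phi(|\nabla u'|)\lesssim\kappa\eps^2r^{-2}$. For small $\kappa$ it follows that
\begin{equation}\label{eq:gain}
 D(\hu)-D(u^*)\le F_\Phi(u')-D(u^*)\le-c_1\eps^2r^{-2}.
\end{equation}

Suppose now that $v=\hu-u^*$ satisfies $\|v\|<\kappa\eps r^{-\beta-1}$, and let $h=Av$. The function
$$
 f=\ln(1+h/g)=h\int_0^1(g+th)^{-1}dt
$$
satisfies $\|f\|\lesssim\|h\|$ and $\|f\|_{H^\beta}\lesssim\|v\|$. By \eqref{eq:noise} at the scale $Tr$,
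\begin{align*}
 D(\hu)-D(u^*)&=\int(h-gf)-\int f\,dZ\\
 &\ge c_2\|h\|^2-\frac{C\eps}{Tr}\|h\|-C\eps(Tr)^{\beta-1}\|v\|\\
 &\ge-C'\big(T^{-2}+\kappa T^{\beta-1}\big)\eps^2r^{-2}.
\end{align*}
Choosing $T$ large and then $\kappa$ small contradicts \eqref{eq:gain}.
\end{proof}

The second lemma shows that a strong penalty erases the detail on an edge. Let $\mathbf p=(1/(2w),0)$ be the gradient of $u_0$ on the strip containing the squares. We measure the strength of $\Phi$ by $M=\Phi'(|\mathbf p|)/|\mathbf p|$.

\begin{lemma}\label{lem:bias}
There is a constant $\kappa'>0$ with the following property. Let $d\le w$, $\eps w\le\kappa'd^{\beta+2}$ and $u^*=u_0+\sum_Qf_Q$. With probability at least $0.98$, for every admissible $\Phi$ with $M\ge d^{2\beta+2}$, every $\Phi$-minimizer $\hu$ satisfies $\|\hu-u^*\|\ge\kappa'd/\sqrt w$.
\end{lemma}

\begin{proof}
Let $\Pi_Q$ be the orthogonal projection in $L^2(Q)$ onto the polynomials of degree at most $m$. The covariance operator of $Z'$ is at most $\eps^2$ times the identity, so
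$$
 \E\|(I-\Pi_Q)AZ'\|_{L^2(Q)}^2\lesssim\eps^2d^2\sum_\xi a(\xi)^2\min\{1,d|\xi|\}^{2m+2}\lesssim\eps^2d^{2\beta}.
$$
With probability at least $0.98$, estimate \eqref{eq:noise} holds at the scale $d$ and
\begin{equation}\label{eq:cells}
 \sum_Q\|(I-\Pi_Q)AZ'\|_{L^2(Q)}^2\lesssim\eps^2d^{2\beta-2}w .
\end{equation}
Suppose that $v=\hu-u^*$ satisfies $\|v\|<\kappa'd/\sqrt w$. We construct a feasible descent direction at $\hu$. At least half of the squares satisfy
$$
 \|v\|_{L^2(Q)}\le\sqrt{2/n}\,\|v\|\lesssim\kappa'd^2/w ;
$$
we call them good.

On a good square choose a cutoff $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $|\nabla\chi|^2\lesssim\chi/d^2$, equal to $1$ on the concentric square of side $d/2$. Let $\psi$ be a smooth function supported in that smaller square, with the same moments as $\chi v$ up to degree $m$. By rescaling a fixed dual basis, we can choose it with
$$
 \|\psi\|_\infty+d\|\nabla\psi\|_\infty\lesssim\|v\|_{L^2(Q)}/d\lesssim\kappa'd/w .
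$$
Set
$$
 \varphi_Q=-\chi(\hu-u_0)+\psi=-f_Q-(\chi v-\psi),
$$
and let $\varphi$ be the sum of the $\varphi_Q$ over the good squares. Then $\varphi$ satisfies \eqref{eq:moments} and $\|\varphi\|\lesssim d/\sqrt w$. For $0<\tau<1$ the image $\hu+\tau\varphi$ is nonnegative, since on a good square it equals $(1-\tau\chi)\hu+\tau(\chi u_0+\psi)$.

We first estimate the penalty. The convex function $\Psi(\xi)=\Phi(|\mathbf p+\xi|)-\Phi(|\mathbf p|)-M\mathbf p\cdot\xi$ satisfies
\begin{equation}\label{eq:psi}
 0\le M|\mathbf p|\big(|\mathbf p+\xi|-|\mathbf p|-\xi_1\big)\le\Psi(\xi)\le M|\xi|^2/2 ,
\end{equation}
by the convexity of $\Phi$ and the concavity of $\Phi(\sqrt{\cdot}\,)$. Put $y=\hu-u_0$. On a good square,
$$
 \nabla(y+\tau\varphi_Q)=(1-\tau\chi)\nabla y+\tau(\nabla\psi-v\nabla\chi).
$$
Since $\int\nabla\varphi_Q=0$, the change in the penalty on $Q$ equals the change in $\int_Q\Psi(\nabla y)$. By convexity and \eqref{eq:psi}, it is at most
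\begin{equation}\label{eq:change}
 -\tau\int\chi\Psi(\nabla y)+\frac{\tau M}2\int\frac{|\nabla\psi-v\nabla\chi|^2}\chi
 \le-\tau\int\chi\Psi(\nabla y)+C\tau M\kappa'^2\frac{d^2}{w^2}.
\end{equation}
Let $\chi_1\le\chi$ be the rescaling to $Q$ of a fixed nonnegative bump supported in $B_0$. Integration by parts shows that the $\chi_1$-weighted mean of $\nabla y=\nabla f_Q+\nabla v$ is $(0,c_0/w)+O(\kappa'/w)$. For small $\kappa'$, Jensen's inequality and \eqref{eq:psi} give $\int\chi\Psi(\nabla y)\gtrsim Md^2/w^2$. Summing \eqref{eq:change} over the good squares, the penalty decreases by at least $c\tau M/w$.

We now estimate the data term. With $h=Av$ and $\widehat g=g+h$,
$$
 D'(\hu)\varphi=\int A\varphi\,\frac h{\widehat g}-\int A\varphi\,dZ'+\int A\varphi\,\frac h{g\widehat g}\,dZ .
$$
The $H^\beta$ norms of $h/\widehat g$ and $h/(g\widehat g)$ are $O(\|v\|)$. By \eqref{eq:moments} with $t=2\beta$, the first term is $O(d^{2\beta}\|\varphi\|\|v\|)$. By \eqref{eq:cells}, the second is $O(\eps d^\beta)$. By \eqref{eq:noise} and \eqref{eq:moments} with $t=\beta$, the third is $O(\eps d^{\beta-1}\|\varphi\|\|v\|)$, which is $O(\eps d^\beta)$ because $d\le w$. Hence
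$$
 |D'(\hu)\varphi|\lesssim\kappa'd^{2\beta+2}/w\le\kappa'M/w .
$$
For small $\kappa'$ and $\tau$ we obtain $F_\Phi(\hu+\tau\varphi)<F_\Phi(\hu)$, a contradiction.
\end{proof}

The scales $r$ and $d$ can be chosen so that every penalty falls under one of the two lemmas. Let
$$
 w_N=N^{-\frac{2\beta+1}{4\beta^2+7\beta+2}} .
$$
This is the solution of $R_\infty(w)=w$, and $w_N\le\rho$.

\begin{theorem}\label{th:lower}
(i) Let $w_N\le w\le w_0$. There is an image $u^*\in\cE(w)$ such that, with probability at least $0.9$,
$$
 \|\hu-u^*\|^2\gtrsim R_\infty(w)
$$
simultaneously for all admissible $\Phi$ and all $\Phi$-minimizers $\hu$. On the same event, $\|u^{(0)}-u^*\|^2\gtrsim R_\infty(w)$.

(ii) Let $L\le w\le w_0$ and let $u^*$ be any image in $\cE(w)$. With probability at least $0.9$, every solution $\hu$ of \eqref{eq:pb} with $\lambda=\lambda_w$ and $\mu\ge0$ satisfies $\|\hu-u^*\|^2\gtrsim R_1(w)/w$.
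\end{theorem}

\begin{proof}
(i) For a large constant $T$, define $G$, $r$ and $d$ by
$$
 G=T^{-1}w^{-\frac\beta{2\beta+1}},\qquad\eps r^{-\beta-2}=G,\qquad d=\sqrt w\,rG .
$$
If $w_0$ is small in terms of $T$, then $1\le G\le w^{-1/2}$, and so $d\le r\le\rho$. Direct computation gives
\begin{gather}
 \frac{d^2}w=(\eps r^{-\beta-1})^2=T^{-\frac{2\beta+2}{\beta+2}}R_\infty(w)\le w_N,\label{eq:b1}\\
 \frac{d^{2\beta+2}}w=T^{-2\beta-1}\eps r^\beta,\qquad
 \frac{\eps w}{d^{\beta+2}}=T^{\beta+1}w^{\frac\beta{4\beta+2}} .\label{eq:b2}
\end{gather}
In particular $d\le w$. For small $w_0$, the conditions on $r$ and $d$ in Lemmas~\ref{lem:var} and~\ref{lem:bias} hold. Take $u^*=u_0+f$, where $f=\sum_Qf_Q$.

If $M\ge d^{2\beta+2}$, Lemma~\ref{lem:bias} applies. Otherwise, since $\Phi'(t)\le M\max\{|\mathbf p|,t\}$, \eqref{eq:b2} gives
$$
 \Phi(t)\le d^{2\beta+2}(t/w+t^2)=T^{-2\beta-1}\big(\eps r^\beta t+wG\,r^{2\beta+2}t^2\big)
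$$
and
$$
 \int\Phi(|\nabla u^*|)\lesssim d^{2\beta+2}/w=T^{-2\beta-1}G^{-1}\eps^2r^{-2}.
$$
Thus \eqref{eq:weak} holds for large $T$, and Lemma~\ref{lem:var} applies. In both cases \eqref{eq:b1} gives the bound for $\hu$.

For the starting guess, the vanishing moments of $f_Q$ give $\int u^*f=\|f\|^2\asymp d^2/w$. Together with Lemma~\ref{lem:start}, they also give
$$
 \Big|\int u^{(0)}f\Big|\lesssim d^2\|\nabla^2u^{(0)}\|_\infty\|f\|_1\lesssim\frac dL\cdot\frac{d^2}w=o(\|f\|^2).
$$
Hence $\|u^{(0)}-u^*\|\ge\|f\|/2$.

(ii) Let $\delta=(\eps w)^{1/(\beta+2)}$, so that $\lambda_w=\eps\delta^\beta$, and take $r=T\delta$. Then
$$
 \Phi(t)\le\lambda_wt=T^{-\beta}\eps r^\beta t,\qquad
 \int\Phi(|\nabla u^*|)\lesssim\lambda_w=T^2w\,\eps^2r^{-2}.
$$
Also $\eps r^{-\beta-1}=T^{-\beta-1}\delta/w\le1/\Lambda$. For $T$ large and $w_0$ small, Lemma~\ref{lem:var} gives $\|\hu-u^*\|^2\gtrsim\delta^2/w^2=R_1(w)/w$.
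\end{proof}

By weak lower semicontinuity, the same bounds hold for the lower limit of the error along any minimizing sequence. They therefore apply to every solver that is run to convergence. We can now compare the first iterate with the minimizers.

\begin{corollary}\label{cor}
(i) Let $L\le w\le w_0$ and $\lambda=\lambda_w$. For some $u^*\in\cE(w)$, with probability at least $0.8$,
$$
 \|u^{(1)}-u^*\|^2\lesssim w^{\frac\beta{(2\beta+1)(\beta+2)}}
 \min\Big\{\|u^{(0)}-u^*\|^2,\ \inf_{\Phi,\hu}\|\hu-u^*\|^2\Big\},
$$
where the infimum is over all admissible $\Phi$ and all $\Phi$-minimizers.

(ii) Let $\hu$ be a $\Phi$-minimizer, where the admissible $\Phi$ may depend on $Y$ and on $u^*$. With $\lambda$ as in Theorem~\ref{th:minimax}(ii), there is $c(\beta)>0$ such that
$$
 \sup_{u^*\in\cE}\cR(u^{(1)},u^*)\lesssim N^{-c(\beta)}\sup_{u^*\in\cE}\cR(\hu,u^*).
$$
\end{corollary}

\begin{proof}
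Part (i) follows from Theorems~\ref{th:minimax}(i) and~\ref{th:lower}(i) and Markov's inequality. For (ii), Theorem~\ref{th:lower}(i) with $w=w_N$ shows that the last supremum is $\gtrsim w_N$. The rate in Theorem~\ref{th:minimax}(ii) is smaller by a power of $N$, because
$$
 (2\beta+5)(4\beta^2+7\beta+2)-(2\beta+1)(2\beta+3)(2\beta+4)=2\beta^2+\beta-2>0.\qedhere
$$
\end{proof}

\section{Conclusions}\label{sec:concl}

We proved that the first ACQUIRE iterate, started from a linear filter, is minimax on images whose edges are at least as wide as the filter. The analysis includes the Newton model of the KL term, the nonnegativity constraint and the line search. No minimizer of the underlying problem is minimax uniformly in the edge width, whatever its parameters. In this setting, the accuracy lost by iterating to convergence cannot be recovered by tuning, so the number of iterations must be treated as a regularization parameter.

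The results have limits. They are asymptotic, concern the continuous model, and assume that the quadratic subproblem is solved exactly. The Gaussian, motion and out-of-focus blurs tested in \cite{dSLV} do not satisfy our assumption on $A$, and the starting guesses used there differ from \eqref{eq:start}. The theorems thus establish a mechanism for semiconvergence, but do not account for those experiments quantitatively. The exponent of the gain over the best tuned minimizer is small, equal to $1/10$ in $w$ for $\beta=2$. For edges narrower than $L$ we do not claim minimax optimality. On $\cE$ our bound is better than the worst-case rate of every minimizer, but it falls short of the rate $N^{-1/(2\beta+2)}$ that multiscale estimators attain, up to logarithms, in white noise \cite{dAM}.

\end{document}
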